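# The Reciprocal of SSIM Is Convex up to the Golden Ratio: Sharp Tractability Thresholds for SSIM-Based Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the quality levels at which the Structural SIMilarity (SSIM) index itself can be optimized globally in sparse recovery of nonnegative images. We treat the full index, with both factors, positive stabilizing constants and overlapping windows. We construct a closed-form convex index that equals $1/\mathrm{SSIM}$ whenever $\mathrm{SSIM}\ge\tau_0=(\sqrt5-1)/2\approx0.618$. Consequently, $\ell_1$-minimization subject to a floor $\tau\ge\tau_0$ on every local score is exactly a second-order cone program. For a feasible floor $0<\tau<\tau_0$, the same program attains the floor $4\tau^2(1+\tau)/(1+\tau+\tau^2)^2$, and attaining any larger one is NP-hard. The mean SSIM has a second threshold: it can be maximized to any accuracy in polynomial time under a floor $\tau\ge\sqrt3/2$, and is NP-hard to approximate within some constant under every smaller floor. The hardness results hold for every sliding window of two or more pixels, with the dictionary as part of the input and no prescribed upper limit on intensity.

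## I. Introduction

Recovery of missing image samples is commonly posed as $\ell_1$-minimization over the coefficients of a dictionary, subject to a fidelity criterion [1], [2]. Squared error makes this problem convex, but it reflects visual quality poorly. The SSIM index [3] is the standard perceptual alternative. It is a product of a luminance factor and a contrast-structure factor, evaluated on sliding windows, and it is not concave.

One class of methods treats the two factors separately. Channappayya et al. [4] fix the mean in an equalizer design problem and obtain a quasi-convex program. Brunet, Vrscay and Wang [5] prove quasi-convexity and local convexity for the distances associated with the individual factors; the constant $\sqrt3$ already appears in their one-factor analysis. Otero et al. [6] build a general optimization framework on these facts, with global solutions for constrained problems on one zero-mean block. Quasi-concavity is not preserved by products or sums, so these results cover neither the full index nor its average over windows.

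A second class of methods simplifies the criterion or the search. Ogawa and Haseyama [7] use a greedy pursuit. Javaheri, Zayyani and Marvasti [1] replace SSIM by a quadratic form, the Convex SIMilarity (CSIM) index, in order to obtain global convergence. Reznik [9] works with the local quadratic expansion of SSIM. Closest to our formulation, Satoh [8] imposes a floor on each local score and observes that $1/\mathrm{SSIM}$ is convex along segments starting at the reference image, which suffices to tune one blending parameter per window.

In this paper, we answer the question behind [1]: when does SSIM have to be replaced, and by what? Above the level $\tau_0$, its reciprocal is already convex in all directions and has an exact conic description. Below $\tau_0$, an explicit correction term restores convexity, and unless P = NP no polynomial-time method guarantees a better worst-window score than the corrected index does. The table summarizes the results for nonnegative images and general dictionaries, with $\beta$ defined in (4). To our knowledge, the conic description and the two complexity thresholds are new.

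| Floor on local scores | $\ell_1$-minimization | Maximization of mean SSIM |
|---|---|---|
| $\tau\ge\sqrt3/2$ | one cone program | concave, polynomial time |
| $\tau_0\le\tau<\sqrt3/2$ | one cone program | NP-hard; one cone program is within $0.046$ |
| $0<\tau<\tau_0$ | NP-hard; the best guaranteed floor is $\beta(\tau)$ | NP-hard |

## II. A Convex Metric for Image Quality Assessment

A *window* is a probability vector $\omega$ on the $N$ pixels. Means, variances and covariances are taken with respect to $\omega$. For constants $C_1,C_2>0$,

$$
\mathrm{SSIM}(\mathbf x,\mathbf y)=S_1S_2,\qquad
S_1=\frac{2\mu_x\mu_y+C_1}{\mu_x^2+\mu_y^2+C_1},\qquad
S_2=\frac{2\sigma_{x,y}+C_2}{\sigma_x^2+\sigma_y^2+C_2}.\tag{1}
$$

Fix the reference $\mathbf y$, and define the affine maps

$$
\mathbf u_1(\mathbf x)=\big(\mu_x,\sqrt{C_1/2}\big),\qquad
\mathbf u_2(\mathbf x)=\Big(\big(\sqrt{\omega_j}\,(x_j-\mu_x)\big)_j,\sqrt{C_2/2}\Big).
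$$

With $\mathbf v_i=\mathbf u_i(\mathbf y)\ne\mathbf 0$, both factors take the same form:

$$
S_i=\frac{2\mathbf u_i^T\mathbf v_i}{\|\mathbf u_i\|^2+\|\mathbf v_i\|^2}.\tag{2}
$$

Unmarked norms are Euclidean. Let $\Omega=\{\mathbf x:S_1>0,\ S_2>0\}$. For nonnegative images $S_1>0$, so $\mathbf x\in\Omega$ simply means that SSIM is positive.

### A. The proposed index

The function $\ell(t)=2t/(1+t^2)$ is a decreasing bijection from $[1,\infty)$ to $(0,1]$. For $\mathbf x\in\Omega$, put

$$
a=\ell^{-1}(S_1)=\frac{1+\sqrt{1-S_1^2}}{S_1},\qquad
b=\ell^{-1}(S_2)=\frac{1+\sqrt{1-S_2^2}}{S_2}.
$$

Then $\mathrm{SSIM}=g(a,b)$, where $g(a,b)=\ell(a)\ell(b)$.

**Definition 1.** With $(r)_+=\max\{r,0\}$, the *conic similarity index* is

$$
\Phi(\mathbf x,\mathbf y)=\frac1{\mathrm{SSIM}(\mathbf x,\mathbf y)}-\frac{\Big(ab-\sqrt{1+(a+b)^2}\Big)_+^2}{4ab}\tag{3}
$$

for $\mathbf x\in\Omega$, and $\Phi=+\infty$ elsewhere.

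We also set $\tau_0=(\sqrt5-1)/2$, $\tau_1=\sqrt3/2$ and

$$
\beta(\tau)=\begin{cases}\tau,&\tau_0\le\tau\le1,\\[1mm] \dfrac{4\tau^2(1+\tau)}{(1+\tau+\tau^2)^2},&0<\tau<\tau_0.\end{cases}\tag{4}
$$

The golden ratio $1/\tau_0$ is the positive root of $h^2-h-1$. For $h\ge1/\tau_0$ and $q=h(h+1)$,

$$
\frac1{\beta(1/h)}=\frac{(q+1)^2}{4q}=h+\frac{(h^2-h-1)^2}{4q}.\tag{5}
$$

Hence $\beta$ is continuous and increasing, and $\beta(\tau)<\tau$ for $\tau<\tau_0$. For instance, $\beta(0.5)\approx0.490$.

**Theorem 1.** *For every window, every $\mathbf y$ and all $C_1,C_2>0$, the following hold.*

*(i) The index $\Phi$ is convex in $\mathbf x$. More precisely, $\Phi(\mathbf x,\mathbf y)\le h$ if and only if there are $t_1,t_2,e_1,e_2,P\ge0$ satisfying the second-order cone constraints*

$$
\begin{gathered}
\|2\mathbf u_i(\mathbf x)-(t_i+e_i)\mathbf v_i\|\le(t_i-e_i)\|\mathbf v_i\|,\qquad t_ie_i\ge1\qquad(i=1,2),\\
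(t_1+t_2)^2+(P-1)^2\le4hP,\qquad (t_1-t_2)^2+(P+1)^2\le4hP.
\end{gathered}\tag{6}
$$

*(ii) On $\Omega$ we have $\Phi\ge1$ and $\beta(1/\Phi)\le\mathrm{SSIM}\le1/\Phi$.*

*(iii) If $\mathbf x\in\Omega$ and $\mathrm{SSIM}\ge\tau_0$, then $\Phi=1/\mathrm{SSIM}$. For $\tau_0\le\tau\le1$,*

$$\{\mathbf x\in\Omega:\mathrm{SSIM}(\mathbf x,\mathbf y)\ge\tau\}=\{\mathbf x:\Phi(\mathbf x,\mathbf y)\le1/\tau\}.$$

*Proof.* For $a,b\ge1$ and $P>0$, define

$$
f_\pm(P)=\frac{(a\pm b)^2+(P\mp1)^2}{4P},\qquad G(a,b)=\min_{P>0}\max\{f_+(P),f_-(P)\}.
$$

Both $f_\pm$ are quadratic-over-linear, hence jointly convex in $(a,b,P)$. Therefore $G$ is convex. The two-square identity

$$(1+a^2)(1+b^2)=(a\pm b)^2+(ab\mp1)^2$$

gives $f_+(ab)=f_-(ab)=1/g(a,b)$.

We now compute $G$. Since $f_+-f_-=(ab-P)/P$, the maximum is $f_+$ for $P\le ab$ and $f_-$ for $P\ge ab$. The function $f_-$ increases once $P^2\ge1+(a-b)^2$. This includes all $P\ge ab$, because

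$$a^2b^2-1-(a-b)^2=(a^2-1)(b^2-1)+2(ab-1)\ge0.$$

Thus $G=\min_{0<P\le ab}f_+(P)$. With $P_0=\sqrt{1+(a+b)^2}$, we have

$$
f_+(P)=\frac{P_0-1}2+\frac{(P-P_0)^2}{4P}.\tag{7}
$$

This function decreases up to $P_0$ and increases afterwards. It follows that $G=1/g-(ab-P_0)_+^2/(4ab)$, that is, $\Phi=G(a,b)$ on $\Omega$.

Next, $G$ is nondecreasing in each variable. Indeed, for fixed $b$ and $a$ near $1$ we have $ab<P_0$, so $G=1/g$ is nondecreasing in $a$ there. Convexity extends this to all $a\ge1$, and $G$ is symmetric.

To prove (i), suppose that (6) holds. Its first line gives $t_i\ge e_i\ge1/t_i$ and places $\mathbf u_i$ in the ball with diameter $[e_i\mathbf v_i,t_i\mathbf v_i]$. That ball lies in the ball with diameter $[\mathbf v_i/t_i,t_i\mathbf v_i]$. By Lemma 1 in Appendix D, $S_i\ge\ell(t_i)>0$, so $a\le t_1$ and $b\le t_2$. The second line forces $P>0$ and gives

$$\Phi=G(a,b)\le G(t_1,t_2)\le h.$$

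Conversely, if $\Phi\le h$, then by the same lemma (6) holds with $(t_1,t_2)=(a,b)$, $e_i=1/t_i$ and $P=\min\{ab,P_0\}$. Each constraint in (6) is an ordinary or rotated second-order cone constraint, jointly in all variables including $\mathbf x$ and $h$. The epigraph of $\Phi$ is therefore a projection of a convex set.

To prove (ii), we show that

$$
\beta(1/G)\le g\le1/G\qquad\text{on }[1,\infty)^2.\tag{8}
$$

Here $G\ge1$ because $f_-\ge1$. The upper bound follows from the formula for $G$, and both bounds are clear if $ab\le P_0$. Otherwise, let $h=G=(P_0-1)/2$. Then $(a+b)^2=4h(h+1)$, so

$$2h+1=P_0<ab\le h(h+1)=q.$$

In particular $h^2-h-1>0$, so $h>1/\tau_0$. By (7) and (5),

$$\frac1g=f_+(ab)\le f_+(q)=\frac{(q+1)^2}{4q}=\frac1{\beta(1/h)}.$$

Finally, the two bounds in (ii) coincide whenever $1/\Phi\ge\tau_0$, which proves (iii). ∎

The CSIM index of [1] is $k_1(\mu_x-\mu_y)^2+k_2\sigma_{x-y}^2$. Since $1/S_i=1+\|\mathbf u_i-\mathbf v_i\|^2/(2\mathbf u_i^T\mathbf v_i)$, the quadratic Taylor term of $\Phi$ at $\mathbf y$ is CSIM with $k_1=1/(2\mu_y^2+C_1)$ and $k_2=1/(2\sigma_y^2+C_2)$. Thus $\Phi$ restores the higher-order terms without losing convexity.

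Exactness extends well below $\tau_0$ when the means nearly agree. The correction in (3) vanishes whenever $(a-1/a)(b-1/b)\le2$, for example when $S_1\ge0.996$ and $S_2\ge0.2$.

### B. The thresholds $\tau_0$ and $\tau_1$

Averaging over windows calls for concavity of SSIM itself.

**Theorem 2.** *For every window, every $\mathbf y$ and all $C_1,C_2>0$, the function $\mathrm{SSIM}(\cdot,\mathbf y)$ is concave on the convex set $\{\mathbf x\in\Omega:\mathrm{SSIM}(\mathbf x,\mathbf y)\ge\tau_1\}$.*

*Proof.* See Appendix A. ∎

None of $\tau_0$, $\tau_1$ and $\beta$ can be improved.

**Proposition 1.** *Fix $C_1,C_2>0$ and a window with at least two nonzero weights.*

*(i) If $0<\tau<\tau_0$ and $\tau'>\beta(\tau)$, there are nonnegative $\mathbf y,\mathbf x_0,\mathbf x_1$ such that SSIM exceeds $\tau$ at $\mathbf x_0$ and $\mathbf x_1$ and is below $\tau'$ at their midpoint.*

*(ii) If $\tau<\tau_1$, there are a nonnegative $\mathbf y$ and a segment of nonnegative images on which SSIM exceeds $\tau$ and is not concave.*

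*Proof.* Let $\boldsymbol\psi$ be a $\pm1$ image that is not constant on the window. For $\mathbf z=(a,b)$, put

$$
\mathbf X(\mathbf z)=a\lambda^2\mathbf 1+b\lambda\boldsymbol\psi,\qquad \mathbf y=\mathbf X(1,1).\tag{9}
$$

By (1), $\mathrm{SSIM}(\mathbf X(\mathbf z),\mathbf y)\to g(\mathbf z)$ as $\lambda\to\infty$, uniformly on compact subsets of $[1,\infty)^2$. On such a subset $\mathbf X(\mathbf z)$ is positive for large $\lambda$. Since $\mathbf X$ is linear, it suffices to find suitable points $\mathbf z_0,\mathbf z_1$ for $g$.

For (i), choose $\tau''\in(\tau,\tau_0)$ with $\beta(\tau'')<\tau'$, and let $h=1/\tau''$. Take $\mathbf z_0=(a,b)$ and $\mathbf z_1=(b,a)$, where

$$a,b=\sqrt{h(h+1)}\pm\sqrt{h^2-h-1}.$$

Then $ab=2h+1>a$, so $a>b>1$. Also $P_0=ab$, so (7) gives $g(\mathbf z_0)=g(\mathbf z_1)=\tau''$. At the midpoint, (5) gives $g=\beta(\tau'')$.

For (ii), take $\mathbf z_i=(r_i,1)$ with $\sqrt3<r_0<r_1$ and $\ell(r_1)>\tau$. This is possible because $\ell(\sqrt3)=\tau_1$. On this segment $g$ is strictly convex, since $\ell''(t)=4t(t^2-3)/(1+t^2)^3$. ∎

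## III. Statement of the Problem

Let $\mathbf D$ be a dictionary, $\mathbf M$ a sampling mask and $\mathbf y\ge\mathbf 0$ the observed image. We use the feasible set of [1], together with nonnegativity of the pixels:

$$
\mathcal K=\{\mathbf s:\ \|\mathbf s\|_1\le T,\ \ \|\mathbf{MDs}-\mathbf y\|\le\epsilon,\ \ \mathbf{MDs}\ge\mathbf 0\}.
$$

Let $\mathcal W$ be any finite family of windows, which may overlap. Write $S_\omega(\mathbf s)$ and $\Phi_\omega(\mathbf s)$ for the two indices of the pair $(\mathbf{MDs},\mathbf y)$ on the window $\omega$. The feasible set with *floor* $\tau$ is

$$\mathcal K_\tau=\{\mathbf s\in\mathcal K:S_\omega(\mathbf s)\ge\tau\text{ for all }\omega\in\mathcal W\}.$$

We consider basis pursuit with SSIM fidelity, maximization of the worst local score, and maximization of the mean score:

$$
\min_{\mathbf s\in\mathcal K_\tau}\|\mathbf s\|_1,\tag{P1}
$$

$$
\max_{\mathbf s\in\mathcal K}\ \min_{\omega\in\mathcal W}S_\omega(\mathbf s),\tag{P2}
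$$

$$
\max_{\mathbf s\in\mathcal K_\tau}F(\mathbf s),\qquad F(\mathbf s)=\frac1{|\mathcal W|}\sum_{\omega\in\mathcal W}S_\omega(\mathbf s).\tag{P3}
$$

Taking $\tau=-1$ removes the floor. As in the optimization problem of [1], fidelity is measured against the observed data.

## IV. The Proposed Algorithm

### A. Problems (P1) and (P2)

By (6), a bound on $\Phi_\omega$ costs five auxiliary scalars and six cone constraints. Each minimization in the next theorem is therefore a single Second-Order Cone Program (SOCP).

**Theorem 3.** *(i) Let $0<\tau\le1$ and $\mathcal K_\tau\neq\emptyset$. Let $\hat{\mathbf s}$ minimize $\|\mathbf s\|_1$ over $\mathcal K$ subject to $\Phi_\omega\le1/\tau$ for all $\omega$. Then $\hat{\mathbf s}\in\mathcal K_{\beta(\tau)}$, and $\|\hat{\mathbf s}\|_1$ is at most the optimal value of (P1). If $\tau\ge\tau_0$, then $\hat{\mathbf s}$ solves (P1).*

*(ii) Suppose that (P2) has optimal value $\tau^*>0$. Every minimizer of $\max_\omega\Phi_\omega$ over $\mathcal K$ lies in $\mathcal K_{\beta(\tau^*)}$. If $\tau^*\ge\tau_0$, it solves (P2).*

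*Proof.* Theorem 1(ii) and the monotonicity of $\beta$ give

$$
\mathcal K_\tau\subseteq\{\mathbf s\in\mathcal K:\max_\omega\Phi_\omega(\mathbf s)\le1/\tau\}\subseteq\mathcal K_{\beta(\tau)}.
$$

Both claims follow, the second with $\tau=\tau^*$. ∎

### B. Problem (P3)

For $\tau\ge\tau_0$, we have $\Phi_\omega=1/S_\omega$ on $\mathcal K_\tau$. This leads to a reweighting scheme in which each step is an SOCP.

> **Algorithm 1.** Set $c_\omega=1$ for all $\omega$. For $k=0,1,2,\dots$:
> 1. Let $\mathbf s^{(k)}$ minimize $\sum_\omega c_\omega\Phi_\omega(\mathbf s)$ over $\mathcal K_\tau$.
> 2. Set $c_\omega=S_\omega(\mathbf s^{(k)})^2$ for all $\omega$.

**Theorem 4.** *Let $\tau\ge\tau_0$ and $\mathcal K_\tau\ne\emptyset$, and let $F^*$ be the optimal value of (P3). Then $F(\mathbf s^{(k)})$ is nondecreasing, and*

$$F^*-F(\mathbf s^{(0)})\le(1-\sqrt\tau)^2<0.046.$$

*If $\tau\ge\tau_1$, then $F^*-F(\mathbf s^{(k)})\le14/(k+2)$ for all $k$, whatever the image size, dictionary, mask and windows.*

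*Proof.* See Appendix B. ∎

### C. Remark

Theorems 3 and 4 hold unchanged with any linear operator in place of $\mathbf{MD}$, and with further conic constraints such as a total variation bound. The running time is polynomial in the usual sense of convex programming.

**Proposition 2.** *Fix an algebraic number $\tau\in(0,1]$. Let the data be rational, with $\mathcal K_\tau\neq\emptyset$. The guarantee of Theorem 3(i), and for $\tau\ge\tau_1$ the optimum of (P3), can be attained up to an additive error $\delta$ in the objective and constraints, in time polynomial in the input length and $\log(1/\delta)$.*

*Proof.* See Appendix B. ∎

## V. Hardness Results

We now show that the thresholds apply to all polynomial-time algorithms. A *kernel* is a finitely supported probability vector on $\mathbb Z^2$, such as the $11\times11$ Gaussian kernel of [3]. In this section the observed pixels form a rectangle, and $\mathcal W$ consists of all translates of the kernel that fit inside it.

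**Theorem 5.** *Fix $C_1,C_2>0$ and a kernel with at least two nonzero weights. Let $\mathbf D,\mathbf M,\mathbf y,T,\epsilon$ be the input.*

*(i) For fixed $0<\tau<\tau_0$ and $\beta(\tau)<\tau'\le\tau$, it is NP-hard to distinguish $\mathcal K_\tau\ne\emptyset$ from $\mathcal K_{\tau'}=\emptyset$.*

*(ii) For fixed $\tau<\tau_1$, there is $c>0$ such that approximating the optimal value of (P3) within an additive error $c$ is NP-hard, even on feasible instances.*

*Both statements hold when $\mathbf M=\mathbf I$ and $\mathbf y$ is a fixed stripe pattern. They also hold when samples are missing and $\mathbf D$ is a square orthogonal matrix. The gaps persist under a sufficiently small constant tolerance in the constraints.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix the kernel and constants as in Theorem 5. In the sense of Proposition 2, (P1) is solvable in polynomial time if and only if $\tau\ge(\sqrt5-1)/2$, and (P3) if and only if $\tau\ge\sqrt3/2$. Given that a floor $\tau>0$ is feasible, the supremum of the floors that can be guaranteed in polynomial time is $\beta(\tau)$.*

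Exact sharpness uses intensities that are large compared with $\sqrt{C_1}$ and $\sqrt{C_2}$. A restriction to the 8-bit range need not move the first threshold much. Take the uniform $8\times8$ kernel, the default constants $C_1=2.55^2$ and $C_2=7.65^2$, and alternating $\pm1$ stripes $\boldsymbol\psi$. Let

$$\mathbf y=68+48\boldsymbol\psi,\qquad \mathbf x_0=168+84\boldsymbol\psi,\qquad \mathbf x_1=120+118\boldsymbol\psi.$$

To five decimals, (1) gives $0.59991$ at $\mathbf x_0$, $0.59980$ at $\mathbf x_1$ and $0.59962$ at their midpoint. Thus convexity already fails for 8-bit images at the level $0.5997$.

## VI. Conclusion

The reciprocal of the full SSIM index is a convex, conic-representable fidelity criterion as long as it does not exceed the golden ratio. The index $\Phi$ continues it beyond that point with the best worst-window guarantee that any polynomial-time method can offer, unless P = NP. For the mean score, the boundary of tractability is the floor $\sqrt3/2$. The lower bounds are worst-case over dictionaries, and they leave open the complexity below the thresholds for a fixed transform such as the DCT.

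## Appendix A: Proof of Concavity (Theorem 2)

Let $\mathcal C=\{(a,b)\in[1,\infty)^2:g(a,b)\ge\tau_1\}$. By (8), $\mathcal C=\{G\le1/\tau_1\}$, so $\mathcal C$ is convex. We first show that $g$ is concave on $\mathcal C$.

For $t\ge1$, put $q(t)=(t^2-1)/(t^2+1)=\sqrt{1-\ell(t)^2}$. Differentiation gives

$$\ell'=-\frac{\ell\,q}{t},\qquad \ell''=-\frac{\ell\,(1+q)(1-2q)}{t^2}.$$

With $q_1=q(a)$, $q_2=q(b)$ and $\mathbf Q=\operatorname{diag}(1/a,1/b)$, we obtain

$$
-\nabla^2g=g\,\mathbf Q\begin{pmatrix}(1+q_1)(1-2q_1)&-q_1q_2\\-q_1q_2&(1+q_2)(1-2q_2)\end{pmatrix}\mathbf Q.
$$

On $\mathcal C$ we have $(1-q_1^2)(1-q_2^2)\ge3/4$. Hence $1-q_1^2\ge\frac34(1+q_2^2)$, that is, $1-4q_1^2\ge3q_2^2$. Therefore

$$(1+q_1)(1-2q_1)=\frac{1+q_1}{1+2q_1}(1-4q_1^2)\ge q_2^2.$$

Symmetrically, the second diagonal entry is at least $q_1^2$. The middle matrix is thus positive semidefinite, and $g$ is concave on $\mathcal C$.

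Now let $\mathbf x_0,\mathbf x_1\in\Omega$ have SSIM at least $\tau_1$, and let $\mathbf z_0,\mathbf z_1\in\mathcal C$ be their pairs $(a,b)$. Let $\theta\in[0,1]$. By Lemma 2, the pair of $\mathbf x_\theta=(1-\theta)\mathbf x_0+\theta\mathbf x_1$ is coordinatewise at most $\mathbf z_\theta=(1-\theta)\mathbf z_0+\theta\mathbf z_1$. Since $g$ is nonincreasing in each variable,

$$\mathrm{SSIM}(\mathbf x_\theta,\mathbf y)\ge g(\mathbf z_\theta)\ge(1-\theta)g(\mathbf z_0)+\theta g(\mathbf z_1).\qquad∎$$

## Appendix B: Proof of Convergence (Theorem 4 and Proposition 2)

*1) The first iterate.* Let $H(\mathbf s)$ be the harmonic mean of the scores $S_\omega(\mathbf s)$. The point $\mathbf s^{(0)}$ maximizes $H$ on $\mathcal K_\tau$. Averaging the inequality $S+\tau/S\le1+\tau$, valid for $S\in[\tau,1]$, gives the classical bound [10]

$$H\le F\le1+\tau-\tau/H\le H+(1-\sqrt\tau)^2.$$

Hence $F^*\le H(\mathbf s^{(0)})+(1-\sqrt\tau)^2\le F(\mathbf s^{(0)})+(1-\sqrt\tau)^2$.

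*2) Monotonicity.* Write $S_\omega^k=S_\omega(\mathbf s^{(k)})$. The point $\mathbf s^{(k+1)}$ maximizes over $\mathcal K_\tau$ the function

$$
Q_k(\mathbf s)=\frac1{|\mathcal W|}\sum_\omega\Big(2S_\omega^k-(S_\omega^k)^2\Phi_\omega(\mathbf s)\Big)
=F(\mathbf s)-\frac1{|\mathcal W|}\sum_\omega\frac{(S_\omega(\mathbf s)-S_\omega^k)^2}{S_\omega(\mathbf s)}.
$$

Thus $F(\mathbf s^{(k+1)})\ge Q_k(\mathbf s^{(k+1)})\ge Q_k(\mathbf s)$ for every $\mathbf s\in\mathcal K_\tau$. Taking $\mathbf s=\mathbf s^{(k)}$ proves monotonicity.

*3) Rate.* We use the standard recursion for surrogate methods [11]. Let $\tau\ge\tau_1$, let $\mathbf s^*$ be optimal, and put $\mathbf s_\theta=(1-\theta)\mathbf s^{(k)}+\theta\mathbf s^*\in\mathcal K_\tau$.

Along this segment, both factors $S_i$ of every window lie in $[\tau_1,1]$. By Lemma 1, $\mathbf u_i$ stays in the ball with diameter $[\mathbf v_i/\sqrt3,\sqrt3\,\mathbf v_i]$. Hence

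$$\Big\|\frac{d\mathbf u_i}{d\theta}\Big\|\le\frac{2\|\mathbf v_i\|}{\sqrt3},\qquad \|\mathbf u_i\|^2\ge\frac{\|\mathbf v_i\|^2}3,\qquad \|\nabla_{\mathbf u_i}S_i\|\le\frac3{4\|\mathbf v_i\|},$$

where the last bound uses the gradient formula of that lemma. So $|dS_i/d\theta|\le\sqrt3/2$, and $|S_\omega(\mathbf s_\theta)-S_\omega^k|\le\sqrt3\,\theta$.

By Theorem 2, $F$ is concave on $\mathcal K_\tau$. With $\Delta_k=F^*-F(\mathbf s^{(k)})$, the inequality $F(\mathbf s^{(k+1)})\ge Q_k(\mathbf s_\theta)$ gives

$$\Delta_{k+1}\le(1-\theta)\Delta_k+2\sqrt3\,\theta^2\qquad(0\le\theta\le1).$$

Take $\theta=2/(k+2)$. Since $\Delta_0\le1$ and $(k+1)(k+3)\le(k+2)^2$, induction yields $\Delta_k\le8\sqrt3/(k+2)<14/(k+2)$. This proves Theorem 4.

*4) Running time.* We use the following fact [12, Ch. 4]. A convex Lipschitz function that can be evaluated to any precision in polynomial time can be minimized over a box to accuracy $\delta'$. The cost is polynomial in the dimension, in $\log(1/\delta')$, and in the logarithms of the Lipschitz constant and the box size.

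Impose (6) with $h=1/\tau$ on every window. All auxiliary scalars lie in $[0,4h]$. For (P1), the objective is $\|\mathbf s\|_1$. For (P3), we maximize the average over windows of $\hat g(t_1,t_2)$, where

$$\hat g(\mathbf z)=\max_{\mathbf z'\in\mathcal C}\big(g(\mathbf z')-\|\mathbf z-\mathbf z'\|_1\big).$$

This is a fixed concave, Lipschitz, semialgebraic function of two variables, so it can be evaluated in polynomial time. It equals $g$ on $\mathcal C$, because $|\ell'|\le1$ on $[1,\infty)$. At feasible points, $(t_1,t_2)\in\mathcal C$ and $g(t_1,t_2)\le S_\omega$, with equality for $(t_1,t_2)=(a,b)$. The lifted problem is therefore equivalent to (P3).

We bisect on the objective level and apply the stated fact to the largest violation of the constraints and of that level. Suppose that (6) is violated by at most $\delta'$. It then holds exactly after its scalars, including $h$, and the vectors $\mathbf u_i/\|\mathbf v_i\|$ are moved by $O\big(\delta'(1+C_1^{-1/2}+C_2^{-1/2})\big)$: increase $e_i$ and $t_i$, project $\mathbf u_i$ onto its ball, and increase $h$. The proof of Theorem 1 applies to arbitrary vectors $\mathbf u_i$, and by Lemma 1 the scores change by the same order. So an accuracy $\delta'$ of polynomial bit length suffices. ∎

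## Appendix C: Proof of Hardness (Theorem 5)

An instance of Label Cover consists of a bipartite graph with edge set $E$ and no isolated vertices, a label set $[R]$ with $R\ge2$, and maps $\pi_e:[R]\to[R]$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem [13], [14].

> For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies at most a fraction $\delta$ of them (NO).

Encoding labels by probability vectors with linear consistency constraints follows [15]. Testing all subsets of labels is the long code idea of [16].

*1) Endpoints.* Write $\mathbf z_\theta=(1-\theta)\mathbf z_0+\theta\mathbf z_1$. By the proof of Proposition 1 and continuity, there are rational $\mathbf z_0,\mathbf z_1\in[1,\infty)^2$ and $\eta>0$ with the following properties. In case (i),

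$$
\min\{g(\mathbf z_0),g(\mathbf z_1)\}>\tau+\eta,\qquad g(\mathbf z_{1/2})+3\eta<\tau'.\tag{10}
$$

In case (ii),

$$
\min_{0\le\theta\le1}g(\mathbf z_\theta)>\tau+\eta,\qquad \frac{g(\mathbf z_0)+g(\mathbf z_1)}2>g(\mathbf z_{1/2})+5\eta.\tag{11}
$$

Let $\mathbf o=(1,1)$, and let $Z$ be the convex hull of $\mathbf o,\mathbf z_0,\mathbf z_1$.

*2) A tile.* Two support points of the kernel differ by some $d\ge1$ in one coordinate, say the first. Let $\psi_j=(-1)^{\lfloor j_1/d\rfloor}$ for $j\in\mathbb Z^2$. This pattern is nonconstant on every translate of the kernel, and only finitely many relative positions occur. Define $\mathbf X$ and $\mathbf y$ by (9). Fix an integer $\lambda$ so large that, for all $\mathbf z\in Z$, every score of $\mathbf X(\mathbf z)$ is within $\eta/3$ of $g(\mathbf z)$ and every pixel of $\mathbf X(\mathbf z)$ is at least $1$. Let the integer $Y$ be an upper bound on these pixels.

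Partition the plane into square tiles of side $n$, a multiple of $2d$. Assign each window to the tile containing a distinguished point of its support. Let the kernel fit in a square of side $w$. For a pixel $j$ at $\ell_\infty$-distance $d_j$ from the complement of its tile, put

$$\chi_j=\min\{1,(d_j-w)_+/r\},$$

where the integer $r$ is chosen below. An *active tile* with real parameters $(m,\theta)$ has the pixel values

$$
x_j=m\,y_j+\chi_j\,X_j\big(m(\mathbf z_0-\mathbf o)+\theta(\mathbf z_1-\mathbf z_0)\big).\tag{12}
$$

These values are linear in $(m,\theta)$, and they equal $my_j$ within distance $w$ of the neighboring tiles. Let $\Psi(m,\theta)$ be the average score of the $n^2$ windows assigned to the tile, when the surrounding pixels equal $my_j$. The function $\Psi$ is continuous and bounded.

For $m=1$ and $\theta\in[0,1]$, (12) reads $x_j=X_j(\mathbf o+\chi_j(\mathbf z_\theta-\mathbf o))\in[1,Y]$. On one window, $\chi$ varies by at most $w/r$. By Lemma 1, SSIM is Lipschitz in $\mathbf x$. So for large $r$, each score is within $2\eta/3$ of $g(\mathbf o+\kappa(\mathbf z_\theta-\mathbf o))$ for some $\kappa\in[0,1]$, and this value is at least $g(\mathbf z_\theta)$.

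Next fix $n$ so large that $\chi=1$ at the center of the tile and on all but a fraction $\eta/3$ of the assigned windows. For all $\theta\in[0,1]$ we then have

$$
\text{every assigned score}\ \ge g(\mathbf z_\theta)-\eta,\qquad \Psi(1,\theta)\le g(\mathbf z_\theta)+\eta.\tag{13}
$$

By continuity, boundedness and Markov's inequality, there is a rational $\delta\in(0,1/4)$ such that, for every real $m$ and every real random variable $\theta$,

$$
|m-1|\le\delta,\quad \mathbb E\,|\theta-\tfrac12|\le10\delta+\sqrt{3\delta}
\quad\Longrightarrow\quad \mathbb E\,\Psi(m,\theta)\le g(\mathbf z_{1/2})+2\eta.\tag{14}
$$

All constants chosen so far are independent of the Label Cover instance.

*3) The dictionary.* Take a Label Cover instance for this $\delta$. For each vertex $v$ and label $i$, introduce a coefficient $s_{v,i}$, and put

$$p_{v,i}=\frac{s_{v,i}}{\deg v},\qquad T=2|E|,\qquad m=\frac1T\sum_{v,i}s_{v,i}.$$

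The *test forms* are the linear forms

$$
\sum_ip_{v,i}-m\quad(v\text{ a vertex}),\qquad
\sum_{i\in\pi_e^{-1}(l)}p_{u,i}-p_{v,l}\quad(e=(u,v)\in E,\ l\in[R]).
$$

Their number is at most $(R+2)|E|\le J$, where $J=2^R|E|$. Set

$$\epsilon=nY\lceil\sqrt J\,\rceil,\qquad L=\lceil(4nY/\delta)^2\rceil,\qquad \Lambda=\lceil(2\epsilon+Y)/\delta\rceil.$$

The image is an array of tiles with $L$ rows and $J+2$ columns, filled as follows.

- The $J$ interior tiles of the second row are active. They are indexed by an edge $e=(u,v)$ and a subset $A\subseteq[R]$, and have parameters $m$ and $\theta_{e,A}=\sum_{l\in A}p_{v,l}$.
- Each test form $f$ is given its own tile in the third row. The central pixel $j$ of that tile has the value $my_j+\Lambda f(\mathbf s)$.
- Every other pixel $j$ has the value $my_j$.

The image is linear in $\mathbf s$. This defines a rational dictionary $\mathbf D$ in polynomial time, and we take $\mathbf M=\mathbf I$. Outside its own tile, a window sees only pixels of value $my_j$. The fraction $\rho$ of windows assigned to active tiles is at least the constant $1/(2L)$.

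*4) YES instances.* Suppose that all $\mathbf p_v$ are probability vectors and all test forms vanish. Then $\|\mathbf s\|_1=T$, $m=1$ and $\theta_{e,A}\in[0,1]$. All pixels lie in $[1,Y]$, and only the active tiles differ from $\mathbf y$. Hence $\mathbf s\in\mathcal K$, and the windows of inactive tiles have score $1$.

In case (ii), (11) and (13) show that any such $\mathbf s$ lies in $\mathcal K_\tau$. Its existence can be tested by linear programming, and an instance without one is not a YES instance. We may therefore assume that (P3) is feasible.

For a YES instance, let $\mathbf p_v$ be the indicator vector of the label of $v$. Then $\theta_{e,A}$ equals $0$ on half of the active tiles and $1$ on the other half. By (13), $\mathbf s\in\mathcal K_\tau$ in both cases, and

$$
F(\mathbf s)\ge1-\rho+\rho\Big(\frac{g(\mathbf z_0)+g(\mathbf z_1)}2-\eta\Big).\tag{15}
$$

*5) NO instances.* Let $\mathbf s$ satisfy only the relaxed constraints $\|\mathbf s\|_1\le(1+\delta)T$ and $\|\mathbf{Ds}-\mathbf y\|\le2\epsilon$. At least $LJ$ pixels have the value $my_j$, and $y_j\ge1$. Hence $|m-1|\sqrt{LJ}\le2\epsilon\le4nY\sqrt J$, so $|m-1|\le\delta$. The test pixels then give $\Lambda|f(\mathbf s)|\le2\epsilon+Y$, so $|f(\mathbf s)|\le\delta$ for every test form. In particular, $|\sum_ip_{v,i}-1|\le2\delta$.

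Let $\bar{\mathbf p}_v$ be the positive part of $\mathbf p_v$, normalized to sum to one. Let $\nu_v$ be the total negative mass of $\mathbf p_v$. Since $2\nu_v=\|\mathbf p_v\|_1-\sum_ip_{v,i}$,

$$\gamma_v:=\|\mathbf p_v-\bar{\mathbf p}_v\|_1\le2\nu_v+2\delta\le\|\mathbf p_v\|_1-1+4\delta.$$

For a uniformly random edge $(u,v)$, we have $\mathbb E(\|\mathbf p_u\|_1+\|\mathbf p_v\|_1)=\|\mathbf s\|_1/|E|\le2+2\delta$. Therefore $\mathbb E(\gamma_u+\gamma_v)\le10\delta$.

Label the vertices independently according to the vectors $\bar{\mathbf p}_v$. The edge $e=(u,v)$ is satisfied with probability

$$\sum_l\bar p_{v,l}\sum_{i\in\pi_e^{-1}(l)}\bar p_{u,i}\ \ge\ \|\bar{\mathbf p}_v\|^2-\delta-\gamma_u-\gamma_v.$$

In a NO instance the average of these probabilities is at most $\delta$, so $\mathbb E\|\bar{\mathbf p}_v\|^2\le12\delta$.

For a uniformly random subset $A$, the sum $\sum_{l\in A}\bar p_{v,l}$ has mean $1/2$ and variance $\|\bar{\mathbf p}_v\|^2/4$. It differs from $\theta_{e,A}$ by at most $\gamma_v$. Thus $\mathbb E|\theta_{e,A}-1/2|\le10\delta+\sqrt{3\delta}$. By (14), the average score over the active tiles is at most $g(\mathbf z_{1/2})+2\eta$.

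We need only the weaker bound $g(\mathbf z_{1/2})+3\eta$. In case (i), (10) then shows that some window has score below $\tau'$, so $\mathcal K_{\tau'}=\emptyset$. In case (ii),

$$F(\mathbf s)\le1-\rho+\rho\big(g(\mathbf z_{1/2})+3\eta\big).$$

By (11), this is smaller than the bound (15) by at least $\eta/(2L)$. Both gaps are constant, and neither the floor nor nonnegativity was used in this step. This proves the theorem for $\mathbf M=\mathbf I$, including the claim about tolerance.

*6) Orthogonal dictionaries.* Choose a polynomially bounded integer $\alpha$ such that $\alpha^2\mathbf I-\mathbf{DD}^T$ is diagonally dominant with positive diagonal. This matrix is a nonnegative rational combination of matrices $\mathbf c\mathbf c^T$, where each $\mathbf c$ has one or two nonzero entries, equal to $\pm1$. By binary expansion, a positive rational is a sum of polynomially many rational squares. We can therefore compute a rational $\mathbf B$ with $\mathbf{DD}^T+\mathbf{BB}^T=\alpha^2\mathbf I$.

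For an integer $k$, take $k^2$ copies of $\mathbf B/k$ and put

$$
\mathbf U=\frac1\alpha\big[\mathbf D,\ \mathbf B/k,\ \dots,\ \mathbf B/k\big],\qquad
\tilde{\mathbf D}=\begin{pmatrix}\mathbf 0&\mathbf U\\ \mathbf U^T&\mathbf I-\mathbf U^T\mathbf U\end{pmatrix}.
$$

Since $\mathbf{UU}^T=\mathbf I$, the matrix $\tilde{\mathbf D}$ is orthogonal. Declare all new pixels missing, pad with an identity block if a rectangular image is required, and use the budget $\alpha T$.

The points of step 4, multiplied by $\alpha$ and padded with zeros, remain feasible with the same scores. Conversely, every column of $\mathbf B$ has norm at most $\alpha$. So every feasible observed image is within distance $\alpha T/k$ of some $\mathbf{Ds}$ with $\|\mathbf s\|_1\le T$. A small tolerance changes both bounds by a factor of at most $1+\delta$. For polynomially large $k$, this $\mathbf s$ meets the relaxed constraints of step 5, and by Lemma 1 the scores of the two images differ by at most $\eta$. The weaker bound used in step 5 therefore still holds. ∎

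## Appendix D: Lemmas and Proofs

Let $\mathbf v\ne\mathbf 0$ and $S(\mathbf u)=2\mathbf u^T\mathbf v/(\|\mathbf u\|^2+\|\mathbf v\|^2)$. The first part of Lemma 1 is the known quasi-concavity of a single factor [5], [6], in a convenient parametrization.

**Lemma 1.** *For $t\ge1$, the set $\{\mathbf u:S(\mathbf u)\ge\ell(t)\}$ is the closed ball with diameter $[\mathbf v/t,t\mathbf v]$. Moreover,*

$$\|\nabla S(\mathbf u)\|=\frac{2\|\mathbf v\|\sqrt{1-S(\mathbf u)^2}}{\|\mathbf u\|^2+\|\mathbf v\|^2}\le\frac2{\|\mathbf v\|}.$$

*Proof.* The inequality $S\ge\ell(t)$ reads $\|\mathbf u\|^2+\|\mathbf v\|^2\le(t+1/t)\mathbf u^T\mathbf v$. This is $(\mathbf u-\mathbf v/t)^T(\mathbf u-t\mathbf v)\le0$, which describes the ball. Next, $\nabla S=2(\mathbf v-S\mathbf u)/(\|\mathbf u\|^2+\|\mathbf v\|^2)$, and expanding the square gives $\|\mathbf v-S\mathbf u\|^2=(1-S^2)\|\mathbf v\|^2$. ∎

**Lemma 2.** *The function $\ell^{-1}(S(\mathbf u))$ is convex on $\{\mathbf u:\mathbf u^T\mathbf v>0\}$. Hence $a$ and $b$ are convex functions of $\mathbf x$ on $\Omega$.*

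*Proof.* For $1/t\le e\le t$, the ball with diameter $[e\mathbf v,t\mathbf v]$ lies in the ball of Lemma 1, with equality at $e=1/t$. So the epigraph of $\ell^{-1}\circ S$ is the projection onto $(\mathbf u,t)$ of the convex set

$$\{(\mathbf u,t,e):\ t,e\ge0,\ \ te\ge1,\ \ \|2\mathbf u-(t+e)\mathbf v\|\le(t-e)\|\mathbf v\|\}.$$

The second claim follows because the maps $\mathbf u_i$ are affine. ∎

## References

[1] A. Javaheri, H. Zayyani and F. Marvasti, "A convex similarity index for sparse recovery of missing image samples," arXiv:1701.07422, 2017.

[2] S. S. Chen, D. L. Donoho and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[3] Z. Wang, A. C. Bovik, H. R. Sheikh and E. P. Simoncelli, "Image quality assessment: From error visibility to structural similarity," *IEEE Trans. Image Process.*, vol. 13, 2004.

[4] S. S. Channappayya, A. C. Bovik, C. Caramanis and R. W. Heath, "Design of linear equalizers optimized for the structural similarity index," *IEEE Trans. Image Process.*, vol. 17, 2008.

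[5] D. Brunet, E. R. Vrscay and Z. Wang, "On the mathematical properties of the structural similarity index," *IEEE Trans. Image Process.*, vol. 21, 2012.

[6] D. Otero, D. La Torre, O. Michailovich and E. R. Vrscay, "Optimization of structural similarity in mathematical imaging," *Optim. Eng.*, doi:10.1007/s11081-020-09525-8; arXiv:2002.02657.

[7] T. Ogawa and M. Haseyama, "Image inpainting based on sparse representations with a perceptual metric," *EURASIP J. Adv. Signal Process.*, 2013.

[8] M. Satoh, "Fidelity-constrained anchoring for black-box denoisers," arXiv:2608.13194, 2026.

[9] Y. A. Reznik, "SSIM-inspired compander for image coding," arXiv:2612.43028.

[10] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*, Academic Press, 1967.

[11] J. Mairal, "Optimization with first-order surrogate functions," in *Proc. ICML*, 2013.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

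[13] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[15] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.

[16] M. Bellare, O. Goldreich and M. Sudan, "Free bits, PCPs, and nonapproximability: Towards tight results," *SIAM J. Comput.*, vol. 27, 1998.
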